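\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\abf}{\mathbf{a}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\rbf}{\mathbf{r}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\hs}{\widehat{\mathbf{s}}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hv}{\widehat{\mathbf{v}}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

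\begin{document}
\title{An Energy Proof of Local Convergence\\ of an AMP Variant to the LASSO Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) is an iterative method for $\ell_1$ regularized least squares, or LASSO, whose guarantees mostly concern the limit of large dimension. Ma, Kang, Silverstein, and Baron introduced a variant of AMP and proved that, in any fixed dimension, it is almost surely locally stable around the LASSO solution when the regression matrix has a continuous distribution. Their proof computes the characteristic polynomial of a Jacobian and locates its roots. We give a simpler proof that uses neither. Near the equilibrium the errors evolve linearly, and at the limiting stepsize an explicit quadratic energy decreases by a square at each iteration. The sharp condition on the parameter of the algorithm says exactly that this energy is positive definite.
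\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a matrix $\Abf\in\mathbb{R}^{n\times N}$, data $\ybf\in\mathbb{R}^n$, and a weight $\gamma>0$, the least absolute shrinkage and selection operator (LASSO) seeks a sparse regression vector
\begin{equation}
\xbf^*\in\argmin_{\xbf\in\mathbb{R}^N}\Big\{\frac12\|\ybf-\Abf\xbf\|^2+\gamma\|\xbf\|_1\Big\}.
\label{eq:lasso}
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix. Approximate message passing (AMP)~\cite{DMM} is a fast iteration for \eqref{eq:lasso}. For Gaussian matrices with independent and identically distributed (i.i.d.) entries, Bayati and Montanari~\cite{BM} showed that it reaches the LASSO solution if the dimension tends to infinity first and the number of iterations second.

Less is known in a fixed dimension. Rangan et al.~\cite{RSFS} viewed AMP as a primal dual hybrid gradient (PDHG) method, and proved local stability of a damped version with fixed stepsizes for smooth, strictly convex costs. Liang et al.~\cite{LFP} treated nonsmooth costs by identifying the active set and studying the spectrum of the linearized iteration, but their convergence theorem is for PDHG with an extrapolation step, which AMP lacks. Ma et al.~\cite{MKSB} added a parameter $e$ to AMP and proved local stability for the LASSO while keeping the adaptive stepsizes.

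We give a new proof of their main result, \cite[Proposition~1]{MKSB}, including the sharp range of $e$. The original proof is the only earlier one that we know of. Ours differs from it in three ways:\\
$\bullet$ The proof in \cite{MKSB} forms a Jacobian of order $n+N+1$, reduces its characteristic polynomial by block elimination and cofactor expansion, and examines the complex roots and two branches of real roots. We replace these steps by the identity \eqref{eq:energy} and its equality case.\\
$\bullet$ We obtain a norm in which the iteration itself contracts, so no theorem on stability by linearization is needed.\\
$\bullet$ Both proofs require that no coordinate lie exactly at the threshold at the equilibrium. In \cite{MKSB} such ties are asserted to have probability zero. Since the equilibrium depends on $\Abf$, we include a short proof (Lemma~\ref{lem:generic}).

Our energy is a damped form of the invariant of the leapfrog scheme. Its undamped case, $\alpha=1$ in \eqref{eq:energy}, is the conservation law of Bailey et al.~\cite[Lemma~7]{BGP} for alternating gradient descent-ascent. The use of the equality case follows the idea of LaSalle's invariance principle~\cite{LaSalle}, and the restriction to the active set is standard~\cite{LFP}. The linear recursion \eqref{eq:T} is also classical. It is a generalized overrelaxation method~\cite{BPW}, and eliminating one variable gives Polyak's heavy-ball method~\cite{Polyak}, whose stability range on quadratics is known from spectral arguments. The proof below does not invoke any of these results.

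\section{The Algorithm}
\label{sec:algo}

For $\theta>0$, let $[\eta(\xib;\theta)]_i=\sign(\xi_i)\max\{|\xi_i|-\theta,0\}$ denote soft-thresholding. The state of the algorithm of \cite{MKSB} is $\vbf=(\sbf,\xbf,\tau)\in\mathbb{R}^n\times\mathbb{R}^N\times(0,\infty)$. Given $e>0$, it iterates $\vbf^{t+1}=G(\vbf^t)$, where $G(\vbf)=(\sbf',\xbf',\tau')$ is defined by
\begin{equation}
\begin{split}
\sbf'&=\frac{e}{\tau}(\Abf\xbf-\ybf)+\Big(1-\frac{e}{\tau}\Big)\sbf,\\
\xbf'&=\eta(\xbf-\tau\Abf^T\sbf';\gamma\tau),\\
\tau'&=1+\frac{\|\xbf'\|_0}{n}\,\tau,
\end{split}
\label{eq:algo}
\end{equation}
and $\|\cdot\|_0$ counts nonzero coordinates. The choice $e=1$ gives AMP with threshold $\gamma\tau$.

Let $\abf_j$ be the $j^{th}$ column of $\Abf$, and let $\Abf_K$ and $\xbf_K$ consist of the columns and coordinates indexed by a set $K$. For a state $\hv=(\hs,\hx,\htau)$, let $K$ be the support of $\hx$, and put $\sg=\sign(\hx_K)$ and $\rho=|K|/n$. (In \cite{MKSB}, $\rho$ is written $\widehat d/c$.) Reading \eqref{eq:algo} line by line, $\hv$ is an equilibrium point if and only if
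\begin{gather}
\hs=\Abf\hx-\ybf,\qquad (1-\rho)\htau=1,\label{eq:fixed}\\
\Abf_K^T\hs=-\gamma\sg,\qquad |\abf_j^T\hs|\le\gamma\quad(j\notin K).\label{eq:kkt}
\end{gather}
Conditions \eqref{eq:kkt} are the optimality conditions for \eqref{eq:lasso}. Thus the equilibria correspond exactly to the LASSO solutions with $|K|<n$, and they do not depend on $e$. A solution with $|K|\ge n$ gives no equilibrium, so the stability statement, here as in \cite{MKSB}, concerns $\rho<1$.

\section{Local Stability Analysis}
\label{sec:local}

We call $\hv$ \emph{locally stable} if, for every neighborhood of $\hv$, all iterates started close enough to $\hv$ stay in that neighborhood and converge to $\hv$. We first extract what is needed from the randomness of $\Abf$. The rest of the argument is deterministic.

\subsection{Assumptions}
\label{subsec:assumptions}

The hypotheses are those of \cite{MKSB}:
\begin{enumerate}
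\item The distribution of $\Abf$ is continuous, that is, it has a density on $\mathbb{R}^{n\times N}$.
\item The weight $\gamma$ is a positive constant.
\end{enumerate}
We allow $\ybf=\Abf\xbf_0+\wbf$ with any fixed $\xbf_0$ and $\wbf$. Taking $\xbf_0=\mathbf 0$ gives an arbitrary fixed data vector, and conditioning covers a random pair $(\xbf_0,\wbf)$ independent of $\Abf$. The next lemma is a variant of facts proved by Tibshirani~\cite{Tib}, who obtains the strict inequality for almost every $\ybf$.

\begin{lemma}
\label{lem:generic}
With probability one, at every equilibrium point, $\Abf_K$ is injective and $|\abf_j^T\hs|<\gamma$ for all $j\notin K$.
\end{lemma}

\begin{proof}
There are finitely many triples $(K,\sg,j)$ with $|K|<n$ and $j\notin K$, so we may fix one. Fewer than $n$ columns with a joint density are almost surely linearly independent. When they are, any equilibrium with support $K$ and signs $\sg$ has, by \eqref{eq:fixed} and \eqref{eq:kkt}, $\hs$ equal to
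\[
\rbf:=\Abf_K(\Abf_K^T\Abf_K)^{-1}(\Abf_K^T\ybf-\gamma\sg)-\ybf .
\]
With the other columns held fixed, $(\abf_j^T\rbf)^2-\gamma^2$ is a polynomial in $\abf_j$ that equals $-\gamma^2\neq0$ at $\abf_j=\mathbf 0$. Its zero set therefore has Lebesgue measure zero. By Fubini's theorem, $|\abf_j^T\rbf|\ne\gamma$ almost surely.
\end{proof}

On this event an equilibrium, if there is one, is unique. Indeed, by strict convexity of the squared loss all LASSO solutions have the same residual $\hs$. Hence they vanish outside $K$, and they coincide because $\Abf_K$ is injective.

\subsection{Stability around the Equilibrium Point}
\label{subsec:stability}

Let $M=\|\Abf_K\|^2$, with $M=0$ if $K$ is empty.

\begin{prop}[Ma et al.~\cite{MKSB}]
\label{prop:main}
Under the assumptions of Section~\ref{subsec:assumptions}, the following holds with probability one. The equilibrium point of \eqref{eq:algo} is locally stable, with a linear rate of convergence, for every $e$ satisfying
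\begin{equation}
0<e<\frac{4}{M+2(1-\rho)}.
\label{eq:sharp}
\end{equation}
In particular, this is so whenever
\begin{equation}
0<e\le\min\{1,\,4/(\|\Abf\|^2+2)\}.
\label{eq:apriori}
\end{equation}
\end{prop}

\begin{proof}
Work on the event of Lemma~\ref{lem:generic}. Put $\Bbf=\sqrt e\,\Abf_K$ and $\alpha=1-e/\htau=1-e(1-\rho)$. Then $\Bbf$ is injective, and \eqref{eq:sharp} reads
\begin{equation}
\alpha<1,\qquad \|\Bbf\|^2<2(1+\alpha).
\label{eq:cond}
\end{equation}

\emph{Step 1: The error recursion.}
The vector $\xib=\xbf-\tau\Abf^T\sbf'$ depends continuously on $\vbf$. At $\vbf=\hv$, \eqref{eq:kkt} and Lemma~\ref{lem:generic} give $\sigma_i\xi_i>\gamma\tau$ for $i\in K$ and $|\xi_j|<\gamma\tau$ for $j\notin K$. These inequalities persist on a neighborhood $U$ of $\hv$. So on $U$ the support of $\xbf'$ is exactly $K$, the map $G$ is continuous, and
\begin{equation}
\begin{split}
\xbf_K'&=\xib_K-\gamma\tau\sg=\xbf_K-\tau\Abf_K^T(\sbf'-\hs),\\
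\tau'-\htau&=\rho\,(\tau-\htau).
\end{split}
\label{eq:local}
\end{equation}
For a state in $U$ with $\xbf$ vanishing outside $K$, define the error $\zbf=(\pbf,\ubf)$ by $\pbf=\htau(\sbf-\hs)/\sqrt e$ and $\ubf=\xbf_K-\hx_K$. By \eqref{eq:algo}, \eqref{eq:fixed}, and \eqref{eq:local}, it is updated by the linear map $T_\tau$ given by
\[
\pbf'=\Big(1-\frac e\tau\Big)\pbf+\frac{\htau}{\tau}\Bbf\ubf,\qquad
\ubf'=\ubf-\frac{\tau}{\htau}\Bbf^T\pbf'.
\]
In particular, $T:=T_{\htau}$ is the map
\begin{equation}
\pbf'=\alpha\pbf+\Bbf\ubf,\qquad \ubf'=\ubf-\Bbf^T\pbf'.
\label{eq:T}
\end{equation}

\emph{Step 2: The energy.}
Define
\[
V(\zbf)=(1+\alpha)\|\pbf\|^2+2\ip{\pbf}{\Bbf\ubf}+2\|\ubf\|^2 .
\]
This form is positive definite by \eqref{eq:cond} and the Cauchy--Schwarz inequality. Using the second equation of \eqref{eq:T} twice,
\begin{align*}
V(T\zbf)&=(1+\alpha)\|\pbf'\|^2+2\ip{\ubf'}{\ubf}\\
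&=(1+\alpha)\|\pbf'\|^2-2\ip{\pbf'}{\Bbf\ubf}+2\|\ubf\|^2 .
\end{align*}
Subtracting this from $V(\zbf)$ and substituting $\Bbf\ubf=\pbf'-\alpha\pbf$ gives
\begin{align}
V(\zbf)-V(T\zbf)&=\ip{\pbf+\pbf'}{(1+\alpha)(\pbf-\pbf')+2\Bbf\ubf}\nonumber\\
&=(1-\alpha)\|\pbf+\pbf'\|^2 .
\label{eq:energy}
\end{align}
Thus $V$ never increases under $T$.

Suppose that $V(T^2\zbf)=V(\zbf)$, and write $T^2\zbf=(\pbf'',\ubf'')$. Then $\pbf+\pbf'=\pbf'+\pbf''=\mathbf 0$ by \eqref{eq:energy}. Since $\pbf'+\pbf''=\alpha(\pbf+\pbf')+\Bbf(\ubf+\ubf')$ and $\Bbf$ is injective, also $\ubf+\ubf'=\mathbf 0$. Hence
\begin{align*}
V(T\zbf)&=\ip{\pbf'}{(1+\alpha)\pbf'+\Bbf\ubf'}+\ip{\ubf'}{2\ubf'+\Bbf^T\pbf'}\\
&=\ip{\pbf'}{\pbf'+\pbf''}+\ip{\ubf'}{\ubf'+\ubf}=0,
\end{align*}
so $V(\zbf)=V(T\zbf)=0$ and $\zbf=\mathbf 0$. Therefore $V(T^2\zbf)<V(\zbf)$ for all $\zbf\ne\mathbf 0$.

\emph{Step 3: Contraction.}
Consider the norm defined by $\|\zbf\|_*^2=V(\zbf)+V(T\zbf)$. Step~2 says that $\|T\zbf\|_*<\|\zbf\|_*$ for $\zbf\ne\mathbf 0$. As the unit sphere is compact, $\|T\|_*<1$. Fix $q$ with $\|T\|_*<q<1$. For every small enough $\delta>0$, we have $\|T_\tau\|_*\le q$ when $|\tau-\htau|\le\delta$, and the set
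\[
S_\delta=\{\vbf:\ \xbf_{K^c}=\mathbf 0,\ \|\zbf\|_*\le\delta,\ |\tau-\htau|\le\delta\}
\]
lies in $U$. By Step~1, $G$ maps $S_\delta$ into itself, multiplying $\|\zbf\|_*$ by at most $q$ and $|\tau-\htau|$ by $\rho<1$. Also by Step~1, every state close enough to $\hv$ enters $S_\delta$ after one iteration. Since $\delta$ can be arbitrarily small, $\hv$ is locally stable, and $\|\vbf^t-\hv\|=O(\max\{q,\rho\}^t)$.

Finally, \eqref{eq:apriori} implies \eqref{eq:sharp}, because $M+2(1-\rho)$ is less than $\|\Abf\|^2+2$ if $K$ is nonempty and equals $2$ otherwise.
\end{proof}

The same energy shows that \eqref{eq:sharp} cannot be relaxed. Suppose that $e>0$ violates it, so that $\|\Bbf\|^2\ge2(1+\alpha)$. Choose $\pbf\ne\mathbf 0$ with $\Bbf\Bbf^T\pbf=\|\Bbf\|^2\pbf$, and let $\ubf=-\Bbf^T\pbf/2$. Then $V(\zbf)=(1+\alpha-\|\Bbf\|^2/2)\|\pbf\|^2\le0$. If $V(\zbf)<0$, then \eqref{eq:energy} gives $V(T^t\zbf)\le V(\zbf)<0$ for all $t$. If $V(\zbf)=0$, then \eqref{eq:T} gives $T\zbf=-\zbf$. In neither case does $T^t\zbf$ tend to zero. Started at $\tau=\htau$ with any small nonzero multiple of this error, the algorithm therefore leaves $U$ or fails to converge to $\hv$.

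\subsection{The Original AMP}

Proposition~\ref{prop:main} does not require $e<1$. For $e=1$, condition \eqref{eq:sharp} becomes
\[
M<2(1+\rho)=(1+\sqrt\rho)^2+(1-\sqrt\rho)^2 .
\]
Ma et al.\ apply this to large i.i.d.\ matrices with entries of mean zero and variance $1/n$ by taking for $M$ the limit $(1+\sqrt\rho)^2$ from \cite{YBK}, a value that satisfies the inequality. That limit is stated for a set of columns chosen independently of the matrix, whereas $K$ depends on $\Abf$. Its validity for the LASSO support is a separate random matrix question. It plays no part in Proposition~\ref{prop:main}, and we do not address it.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the local stability theorem of \cite{MKSB} over the full range of the parameter $e$. The two inequalities in \eqref{eq:sharp} have distinct roles: the lower bound makes the energy $V$ decrease, and the upper bound makes it positive definite. The adaptive stepsize is handled by continuity, because it converges on its own once the support is fixed. The argument needs a fixed support, so it does not decide whether the algorithm converges globally.

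\begin{thebibliography}{99}

\bibitem{DMM}
D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol.~106, no.~45, pp.~18914--18919, 2009.

\bibitem{BM}
M.~Bayati and A.~Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, pp.~1997--2017, 2012.

\bibitem{RSFS}
S.~Rangan, P.~Schniter, A.~K. Fletcher, and S.~Sarkar, ``On the convergence of approximate message passing with arbitrary matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5339--5351, 2019.

\bibitem{LFP}
J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Local linear convergence analysis of primal--dual splitting methods,'' arXiv:1705.01926, 2017.

\bibitem{MKSB}
Y.~Ma, M.~Kang, J.~W. Silverstein, and D.~Baron, ``Local convergence of an AMP variant to the LASSO solution in finite dimensions,'' arXiv:2007.09299, 2020.

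\bibitem{BGP}
J.~P. Bailey, G.~Gidel, and G.~Piliouras, ``Finite regret and cycles with fixed step-size via alternating gradient descent-ascent,'' arXiv:1907.04392, 2019.

\bibitem{LaSalle}
J.~P. LaSalle, \emph{The Stability of Dynamical Systems}. SIAM, 1976.

\bibitem{BPW}
Z.-Z. Bai, B.~N. Parlett, and Z.-Q. Wang, ``On generalized successive overrelaxation methods for augmented linear systems,'' \emph{Numer. Math.}, vol.~102, pp.~1--38, 2005.

\bibitem{Polyak}
B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, pp.~1--17, 1964.

\bibitem{Tib}
R.~J. Tibshirani, ``The lasso problem and uniqueness,'' \emph{Electron. J. Statist.}, vol.~7, pp.~1456--1490, 2013.

\bibitem{YBK}
Y.-Q. Yin, Z.-D. Bai, and P.~R. Krishnaiah, ``On the limit of the largest eigenvalue of the large dimensional sample covariance matrix,'' \emph{Probab. Theory Related Fields}, vol.~78, no.~4, pp.~509--521, 1988.

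\end{thebibliography}
\end{document}
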